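\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\Hil}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tb}{\bar{t}}
\newcommand{\jb}{\bar{\jmath}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inlinetitle}[1]{\medskip\noindent\textbf{\emph{#1}.}~}

\title{A short convergence proof for online non-parametric\\ likelihood-ratio estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online likelihood-ratio estimation (OLRE) approximates the relative likelihood-ratio of two densities by regularized stochastic gradient descent in a reproducing kernel Hilbert space. De la Concha, Vayatis and Kalogeratos bounded its $L^2$ error with high probability by adapting the regularization-path analysis of Tarr\`es and Yao. We give a short, self-contained proof of their theorem. The iterates obey a deterministic bound, which makes the conditional variance of the noise at most linear in the past errors. As a result, an exponential moment of the error controls its own square. The proof gives smaller constants under weaker hypotheses, and a bound that is linear rather than quadratic in $\log(2/\delta)$. The same lemmas yield the companion theorem in the Hilbert norm, with one exponent corrected.
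\end{abstract}

\section{Introduction}

Hypothesis testing, change-point detection and importance weighting all compare two probability densities $p$ and $q$ through their ratio. Kernel methods estimate this ratio directly from samples, using the variational form of a divergence \cite{NWJ,Yamada}. De la Concha, Vayatis and Kalogeratos \cite{CVK} carried this approach over to streaming data. Their algorithm, OLRE, takes one stochastic gradient step for each incoming pair $(x_t\sim p,\ x'_t\sim q)$.

The main theorem of \cite{CVK} is an explicit high-probability bound on the $L^2$ error of the last iterate. For a target of smoothness $\beta\in[\frac12,1]$ it gives the rate $t^{-\beta/(2\beta+1)}$, with an extra factor $\sqrt{\log t}$ at $\beta=\frac12$. The difficulty is that the gradient noise depends on the error being estimated. The known proof, modelled on \cite{TY}, breaks this circle through a long, separate probabilistic analysis of the iterates in the Hilbert norm.

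\inlinetitle{Contribution}
We prove the theorem, with its stated constants, without that separate analysis. The proof has three elements:
\begin{itemize}
\item For every data sequence, the squared Hilbert norm of the iterate is at most a constant divided by the regularization parameter (Lemma~\ref{lem:path}).
\item One telescoping sum gives all the operator estimates, including the bias (Lemma~\ref{lem:tele}).
\item Together, these bound the conditional variance of the noise by an \emph{affine} function of the earlier $L^2$ errors. The largest exponential moment $\Phi$ of these errors then satisfies $\Phi^2\le c\,\Phi$ for an explicit $c$, so $\Phi\le c$.
\end{itemize}
There is no regularization path, truncation, random time or union bound. The only concentration tool is the exponential supermartingale of Pinelis \cite{Pinelis}, whose proof we include (Lemma~\ref{lem:pinelis}).

\section{Problem statement and background}

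This section fixes the setting, which is that of \cite{CVK}.

\inlinetitle{Relative likelihood-ratio}
Let $P$ and $Q$ be probability measures on $\X\subset\mathbb{R}^d$ with densities $p$ and $q$. Fix $0<\alpha<1$ and put $P^\alpha=(1-\alpha)P+\alpha Q$. The target is
\[
r=r^\alpha=\frac{dQ}{dP^\alpha}=\frac{q}{(1-\alpha)p+\alpha q}.
\]
We write $L^2=L^2(P^\alpha)$, with inner product $\langle\cdot,\cdot\rangle_2$ and norm $\norm{\cdot}_2$. Since $0\le r\le1/\alpha$ and $\int r\,dP^\alpha=1$, we have $\norm{r}_2\le1/\sqrt\alpha$.

\inlinetitle{Reproducing kernel Hilbert space}
Let $K$ be a continuous positive semi-definite kernel on $\X$, let $\Hil$ be its reproducing kernel Hilbert space, and put $K_x=K(x,\cdot)$. Thus $f(x)=\langle f,K_x\rangle_\Hil$ for $f\in\Hil$.

\section{Online estimation by $\chi^2$-divergence minimization}

The variational form of the $\chi^2$-divergence assigns to the pair $(x_t,x'_t)$ the loss $\frac{1-\alpha}2f(x_t)^2+\frac\alpha2f(x'_t)^2-f(x'_t)$. Its negative gradient in $\Hil$ is
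\begin{equation}\label{eq:G}
G_t(f)=-(1-\alpha)f(x_t)K_{x_t}+\alpha\Bigl(\frac1\alpha-f(x'_t)\Bigr)K_{x'_t}.
\end{equation}
OLRE starts from $f_0=0$ and iterates
\begin{equation}\label{eq:olre}
f_t=(1-\eta_t\lambda_t)f_{t-1}+\eta_tG_t(f_{t-1}).
\end{equation}
Given $a,t_0,\beta>0$, its step sizes and regularization parameters are
\begin{equation}\label{eq:schedule}
\eta_t=a\,\tb^{-\theta},\qquad \lambda_t=\frac1a\,\tb^{-(1-\theta)},\qquad\text{where}\quad \tb=t+t_0,\quad \theta=\frac{2\beta}{2\beta+1}.
\end{equation}
A bar over any time index denotes the same shift by $t_0$. Both sequences decrease, and $\eta_t\lambda_t=1/\tb$.

\section{Theoretical guarantees}

The closest earlier analyses are those of Tarr\`es and Yao \cite[Theorem~C]{TY} for regression and of \cite{CVK} for OLRE. Both compare $f_t$ with the minimizer of the regularized risk and split the error into initial, approximation, drift and sample terms. In \cite{CVK}, the estimates for the first three terms are imported from \cite{TY}. The sample term takes six lemmas (Lemmas~2--7 there), which introduce auxiliary processes and truncated operators and use a last-exit-time argument to control the Hilbert norm. Bernstein's inequality is then applied again, to a truncated martingale. Yang and Shi \cite{YS} have since obtained high-probability bounds for regression with operator-valued kernels, also in the regularization-path framework. We know of no earlier proof of the OLRE theorem other than the one in \cite{CVK}.

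Several of our ingredients have precedents. The martingale decomposition and the telescoping identity are standard \cite{YP,Yao,TY}. Lemma~\ref{lem:path} is the worst-case calculation for gradient descent with the square loss \cite{CLW}, with the zero function as comparator; Ying and Zhou \cite{YZ} use similar deterministic bounds for online kernel algorithms. Ying and Pontil \cite{YP} bound the error in terms of earlier errors, in expectation. Harvey, Liaw, Plan and Randhawa \cite{HLPR} use exponential moments to treat scalar processes that control their own variance. The step specific to the present proof is the variance estimate \eqref{eq:variance}, which lets their principle operate directly in $L^2$ at the required rate.

\subsection{Convergence guarantees for OLRE}

\inlinetitle{Covariance operator}
For a bounded kernel and $f\in L^2$, let $Lf=\int f(x)K_x\,dP^\alpha(x)\in\Hil$. The reproducing property gives
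\begin{equation}\label{eq:L}
\langle Lf,g\rangle_\Hil=\langle f,g\rangle_2\qquad(f\in L^2,\ g\in\Hil).
\end{equation}
The operator $L$ is compact, self-adjoint and positive semi-definite on both $L^2$ and $\Hil$.

\inlinetitle{Main convergence results}

\begin{assumption}\label{ass:iid}
The pairs $(x_t,x'_t)$, $t\ge1$, are independent and identically distributed, with marginals $P$ and $Q$.
\end{assumption}
\noindent The two members of a pair may be dependent.

\begin{assumption}\label{ass:kernel}
There is $C>0$ such that $K(x,x)\le C^2$ for all $x\in\X$.
\end{assumption}
\noindent Hence $\norm{f}_2\le\norm{f}_\infty\le C\norm{f}_\Hil$ for $f\in\Hil$, and $0\le L\le C^2I$ on both spaces.

\begin{assumption}\label{ass:source}
We have $r=L^\beta u$ for some $u\in L^2$.
\end{assumption}
\noindent We write $R=\norm{L^{-\beta}r}_2$ for the least norm of such a $u$.

\begin{theorem}[Convergence in $L^2$]\label{thm:L2}
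Let Assumptions \ref{ass:iid}--\ref{ass:source} hold with $0<\beta\le1$, and let $a>0$ and $t_0^\theta\ge1+aC^2$. For each $t\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\norm{f_t-r}_2\le\frac{2t_0}{\sqrt\alpha\,\tb}+2R\lambda_t^\beta
+\Biggl(6C\sqrt{\frac{\eta_t}{\alpha}}+24C^3\eta_t\sqrt{\frac{\log\tb}{\alpha\lambda_t}}\Biggr)\log\frac2\delta .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:L2}. The main theorem of \cite{CVK} follows by comparing terms.

\begin{corollary}[Theorem 1 of \cite{CVK}]\label{cor:source}
Let Assumptions \ref{ass:iid}--\ref{ass:source} hold with $\frac12\le\beta\le1$, and let $a\ge4$ and $t_0^\theta\ge2+4C^2a$. For each $t\ge0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align*}
\norm{f_t-r}_2\le{}&\frac{C_1}{\tb}+\Bigl(C_2a^{-\beta}+C_3\sqrt a\log\frac2\delta\Bigr)\tb^{-\frac{\beta}{2\beta+1}}\\
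&+\Bigl(C_4a^{5/2}+C_5a^{7/2}\sqrt{\log\tb}\Bigr)\Bigl(\log\frac2\delta\Bigr)^2\,\tb^{-\frac{4\beta-1}{4\beta+2}},
\end{align*}
where
\[
C_1=\frac{2t_0}\alpha,\quad C_2=\frac{5\beta+1}{\beta(1+\beta)}R,\quad C_3=\frac{16C}\alpha,\quad C_4=\frac{32C^3}\alpha,\quad C_5=\frac{8C^3(10C+3)}\alpha .
\]
\end{corollary}

\begin{proof}
For $t=0$ the first term suffices. For $t\ge1$, substitute
\[
\lambda_t^\beta=a^{-\beta}\,\tb^{-\frac\beta{2\beta+1}},\qquad
\sqrt{\eta_t}=\sqrt a\,\tb^{-\frac\beta{2\beta+1}},\qquad
\frac{\eta_t}{\sqrt{\lambda_t}}=a^{3/2}\,\tb^{-\frac{4\beta-1}{4\beta+2}}
\]
in \eqref{eq:main}. Then use $2t_0/\sqrt\alpha\le C_1$, $2R\le C_2$, $6C/\sqrt\alpha\le C_3$, $24C^3/\sqrt\alpha\le C_5$ and $1\le a^2\log(2/\delta)$. The term with $C_4$ is not needed.
\end{proof}

In \cite{CVK}, $P^\alpha$ is also assumed to have full support. We use this only in the next statement, so that $r$ has a unique representative in $\Hil$.

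\begin{theorem}[Convergence in $\Hil$]\label{thm:H}
Let Assumptions \ref{ass:iid}--\ref{ass:source} hold with $\frac12<\beta\le\frac32$, let $P^\alpha$ have full support, and let $a>0$ and $t_0^\theta\ge1+aC^2$. For each $t\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\norm{f_t-r}_\Hil\le\frac{\sqrt a\;t_0^{\frac{4\beta+3}{4\beta+2}}}{\sqrt\alpha\,\tb}
+\Bigl(2Ra^{\frac12-\beta}+\frac{5Ca}{\sqrt\alpha}\log\frac2\delta\Bigr)\tb^{-\frac{2\beta-1}{4\beta+2}} .
\]
\end{theorem}

This is Theorem~2 of \cite{CVK} with smaller constants, except that the exponent of $t_0$ is printed there as $\frac{4\beta+1}{4\beta+2}$. The statement with that exponent is false. Indeed, fix $t=1$ and let $t_0\to\infty$. The printed bound tends to $0$, whereas $f_1=\eta_1K_{x'_1}$ tends to $0$ in $\Hil$, uniformly in the data, so the error tends to $\norm{r}_\Hil>0$. The exponent above agrees with \cite[Theorem~B]{TY}.

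\section{Conclusions and further work}

The $L^2$ guarantee for OLRE follows from a deterministic bound on the iterates, a telescoping sum and one exponential-moment inequality. The factor $\sqrt{\log\tb}$ enters only through Lemma~\ref{lem:tele}(ii). In the range of Corollary~\ref{cor:source} it affects the rate only at $\beta=\frac12$, and we have not determined whether it can be dropped from \eqref{eq:main}.

{\small
\begin{thebibliography}{99}

\bibitem{CLW} N.~Cesa-Bianchi, P.~M. Long and M.~K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. \emph{IEEE Trans. Neural Networks}, 7(3):604--619, 1996.

\bibitem{CVK} A.~de la Concha, N.~Vayatis and A.~Kalogeratos. Online non-parametric likelihood-ratio estimation by Pearson-divergence functional minimization. In \emph{AISTATS}, PMLR 238:1189--1197, 2024. Statements and numbering are quoted from arXiv:2311.01900.

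\bibitem{HLPR} N.~J.~A. Harvey, C.~Liaw, Y.~Plan and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. In \emph{COLT}, 2019. arXiv:1812.05217.

\bibitem{NWJ} X.~Nguyen, M.~J. Wainwright and M.~I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. \emph{IEEE Trans. Inform. Theory}, 56(11):5847--5861, 2010.

\bibitem{Pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22(4):1679--1706, 1994.

\bibitem{TY} P.~Tarr\`es and Y.~Yao. Online learning as stochastic approximation of regularization paths: optimality and almost-sure convergence. \emph{IEEE Trans. Inform. Theory}, 60(9):5716--5735, 2014. arXiv:1103.5538.

\bibitem{Yamada} M.~Yamada, T.~Suzuki, T.~Kanamori, H.~Hachiya and M.~Sugiyama. Relative density-ratio estimation for robust distribution comparison. In \emph{Advances in Neural Information Processing Systems 24}, 2011.

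\bibitem{YS} J.-Q. Yang and L.~Shi. Learning operators by regularized stochastic gradient descent with operator-valued kernels. arXiv:2504.18184, 2025.

\bibitem{Yao} Y.~Yao. On complexity issues of online learning algorithms. \emph{IEEE Trans. Inform. Theory}, 56(12):6470--6481, 2010.

\bibitem{YP} Y.~Ying and M.~Pontil. Online gradient descent learning algorithms. \emph{Found. Comput. Math.}, 8(5):561--596, 2008.

\bibitem{YZ} Y.~Ying and D.-X. Zhou. Unregularized online learning algorithms with general loss functions. \emph{Appl. Comput. Harmon. Anal.}, 42(2):224--244, 2017. arXiv:1503.00623.

\end{thebibliography}
}

\appendix

\section{Technical results}

We first collect the elements shared by the two theorems and then prove each in turn. Throughout, $t_0^\theta\ge1+aC^2$, and $\E_j$ denotes conditional expectation given the first $j$ pairs.

\subsection{Required elements for convergence analysis}

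\inlinetitle{Rescaled step sizes}
Put $\gamma_t=\eta_t/(1-1/\tb)$. Then \eqref{eq:olre} reads
\begin{equation}\label{eq:rescaled}
f_t=(1-1/\tb)\bigl(f_{t-1}+\gamma_tG_t(f_{t-1})\bigr).
\end{equation}
The condition on $t_0$ gives $t_0\ge1$ and $\eta_tC^2+1/\tb\le(aC^2+1)\tb^{-\theta}\le1$, that is, $\gamma_tC^2\le1$. Hence, for $1\le j\le t$,
\begin{equation}\label{eq:steps}
\eta_t\le\gamma_j\le C^{-2},\qquad \gamma_j\le(\jb-1)\gamma_j=\frac1{\lambda_j}\le\frac1{\lambda_t}=\tb\eta_t .
\end{equation}

\inlinetitle{Size of the gradient}
Fix $f\in\Hil$. From \eqref{eq:G} and $dQ=r\,dP^\alpha$,
\begin{equation}\label{eq:mean}
\E G_t(f)=L(r-f),\qquad \norm{G_t(f)}_\Hil\le C(1+\norm{f}_\infty).
\end{equation}
Formula \eqref{eq:G} is a convex combination with weights $1-\alpha$ and $\alpha$. So every continuous seminorm $N$ on $\Hil$ satisfies
\begin{equation}\label{eq:convex}
N(G_t(f))^2\le(1-\alpha)f(x_t)^2N(K_{x_t})^2+\alpha\Bigl(\frac1\alpha-f(x'_t)\Bigr)^2N(K_{x'_t})^2 .
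\end{equation}
Taking expectations gives
\begin{equation}\label{eq:second}
\E\,N(G_t(f))^2\le\int\Bigl(f^2-2fr+\frac r\alpha\Bigr)(x)\,N(K_x)^2\,dP^\alpha(x).
\end{equation}

\begin{lemma}\label{lem:path}
For every data sequence and every $t\ge0$, we have $\norm{f_t}_\Hil^2\le1/(\alpha\lambda_t)$.
\end{lemma}

\begin{proof}
The claim holds for $f_0=0$. For $t\ge1$, write $f=f_{t-1}$ and $s=(1-\alpha)f(x_t)^2+\alpha f(x'_t)^2\ge0$. Then $\langle f,G_t(f)\rangle_\Hil=f(x'_t)-s$. By \eqref{eq:convex} and $\gamma_tC^2\le1$, also $\gamma_t\norm{G_t(f)}_\Hil^2\le s-2f(x'_t)+1/\alpha$. Expanding the square gives $\norm{f+\gamma_tG_t(f)}_\Hil^2\le\norm{f}_\Hil^2+\gamma_t/\alpha$. By \eqref{eq:rescaled},
\[
\norm{f_t}_\Hil^2\le\Bigl(1-\frac1{\tb}\Bigr)\Bigl(\norm{f_{t-1}}_\Hil^2+\frac{\gamma_t}\alpha\Bigr)
=\Bigl(1-\frac1{\tb}\Bigr)\norm{f_{t-1}}_\Hil^2+\frac1{\tb}\cdot\frac1{\alpha\lambda_t}.
\]
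Since $\lambda_t\le\lambda_{t-1}$, the claim follows by induction.
\end{proof}

From now on fix $t\ge1$. Lemma~\ref{lem:path} gives
\begin{equation}\label{eq:F}
\norm{f_j}_\infty\le F:=\frac{C}{\sqrt{\alpha\lambda_t}}\qquad(0\le j\le t).
\end{equation}

\inlinetitle{Martingale decomposition}
Let $\epsilon_j=G_j(f_{j-1})-L(r-f_{j-1})$, so that $\E_{j-1}\epsilon_j=0$. Multiplying \eqref{eq:rescaled} at time $j$ by $\jb$ gives
\[
\jb\,(f_j-r)=(I-\gamma_jL)\,(\jb-1)(f_{j-1}-r)-r+\epsilon_j/\lambda_j .
\]
For a given $n$ with $1\le n\le t$, define
\[
U_j=\prod_{i=j+1}^n(I-\gamma_iL),\qquad T=\frac1{\tb}\sum_{j=1}^nU_j,\qquad
d_j=\frac{U_j\epsilon_j}{\tb\lambda_j},\qquad w_j(x)=\gamma_j\norm{U_jK_x}_2^2 ,
\]
with $U_n=I$. The dependence on $n$ is left implicit. Iterating the recursion from $f_0=0$ yields
\begin{equation}\label{eq:decomp}
\frac{\bar n}{\tb}\,(f_n-r)=-\Bigl(\frac{t_0}{\tb}U_0+T\Bigr)r+\sum_{j=1}^nd_j .
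\end{equation}
The $U_j$ are deterministic, so $d_1,\dots,d_n$ are martingale differences.

\begin{lemma}\label{lem:tele}
For every $1\le n\le t$:
\begin{enumerate}
\item[(i)] $\sum_{j=1}^nw_j(x)\le C^2$ for all $x\in\X$;
\item[(ii)] $\sum_{j=1}^n\norm{w_j}_2\le2C^2\sqrt{\log\tb}$;
\item[(iii)] $\norm{TL^s}\le\lambda_t^s$ for $0<s\le1$, in the operator norm of $L^2$ or of $\Hil$.
\end{enumerate}
\end{lemma}

\begin{proof}
All the operators are functions of $L$, so inequalities between them can be checked on $[0,C^2]$. By \eqref{eq:steps}, $0\le U_0\le\dots\le U_n=I$. Since $\gamma_jLU_j=U_j-U_{j-1}$,
\begin{equation}\label{eq:tele}
\sum_{j=1}^n\gamma_jLU_j\le I .
\end{equation}

(i) By \eqref{eq:L}, $w_j(x)=\gamma_j\langle K_x,LU_j^2K_x\rangle_\Hil$. Use $LU_j^2\le LU_j$ and \eqref{eq:tele}.

(ii) Put $\Gamma_j=\gamma_j+\dots+\gamma_n$. The preceding formula shows that $w_j(x)/\gamma_j$ is nondecreasing in $j$. Hence $\Gamma_jw_j/\gamma_j\le w_j+\dots+w_n\le C^2$, and so $\norm{w_j}_2^2\le C^2(\gamma_j/\Gamma_j)\int w_j\,dP^\alpha$. By Cauchy--Schwarz and (i),
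\[
\Bigl(\sum_{j=1}^n\norm{w_j}_2\Bigr)^2\le C^4\sum_{j=1}^n\frac{\gamma_j}{\Gamma_j}
\le C^4\Bigl(1+\log\frac{\Gamma_1}{\gamma_n}\Bigr)\le4C^4\log\tb .
\]
The middle step uses $\gamma_j/\Gamma_j\le\log(\Gamma_j/\Gamma_{j+1})$ for $j<n$. The last uses $\tb\ge2$ and $\Gamma_1\le n\tb\eta_t\le\tb^2\gamma_n$, from \eqref{eq:steps}.

(iii) We have $0\le T\le I$. Since $\gamma_j\ge\eta_t$, \eqref{eq:tele} gives $0\le TL\le I/(\tb\eta_t)=\lambda_tI$. Now write $TL^s=(TL)^sT^{1-s}$.
\end{proof}

\subsection{Convergence in $L^2$}\label{app:L2}

\begin{proof}[Proof of Theorem~\ref{thm:L2}]
Put $X_n=(\bar n/\tb)\norm{f_n-r}_2$ for $0\le n\le t$, and
\[
B=\frac{t_0}{\sqrt\alpha\,\tb}+R\lambda_t^\beta,\qquad
\kappa=4C\sqrt{\frac{\eta_t}\alpha}+16C^2\eta_tF\sqrt{\log\tb}.
\]
The claim \eqref{eq:main} is that $X_t\le2B+\frac32\kappa\log(2/\delta)$.

\inlinetitle{Bias and increments}
Fix $1\le n\le t$. By Lemma~\ref{lem:tele}(iii) and Assumption~\ref{ass:source}, the deterministic term of \eqref{eq:decomp} has $L^2$ norm at most $B$. By \eqref{eq:steps}, \eqref{eq:mean} and \eqref{eq:F},
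\[
\norm{d_j}_2\le C\eta_t\norm{\epsilon_j}_\Hil\le2C^2\eta_t(1+F)\le\kappa/2 ,
\]
where the last step uses $C\sqrt{\eta_t}\le1$ and $\tb\ge2$. Let $V_n=\sum_{j=1}^n\E_{j-1}\norm{d_j}_2^2$. Applying Lemma~\ref{lem:pinelis} to \eqref{eq:decomp} multiplied by $2/\kappa$, we get
\begin{equation}\label{eq:exp}
\E\exp\bigl(2X_n/\kappa-4V_n/\kappa^2\bigr)\le2e^{2B/\kappa}.
\end{equation}

\inlinetitle{The variance is at most linear in the past errors}
A variance is at most the second moment, so we may use \eqref{eq:second} conditionally, with $f=f_{j-1}$ and $N(g)=\norm{U_jg}_2$. Here $N(K_x)^2=w_j(x)/\gamma_j$. By \eqref{eq:F} and \eqref{eq:steps},
\[
f^2-2fr\le2f(f-r)\le2F|f-r|,\qquad \frac1{(\tb\lambda_j)^2\gamma_j}\le\eta_t\,\frac{\jb-1}{\tb}.
\]
Therefore
\[
\E_{j-1}\norm{d_j}_2^2\le\eta_t\,\frac{\jb-1}{\tb}\int\Bigl(\frac r\alpha+2F|f_{j-1}-r|\Bigr)w_j\,dP^\alpha .
\]
Sum over $j$. For the first part use Lemma~\ref{lem:tele}(i) and $\int r\,dP^\alpha=1$, and for the second use Cauchy--Schwarz. This gives
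\begin{equation}\label{eq:variance}
V_n\le\frac{C^2\eta_t}\alpha+2\eta_tF\sum_{j=1}^n\norm{w_j}_2\,X_{j-1}.
\end{equation}
Thus $4V_n/\kappa^2\le\frac14+\sum_{j=1}^n\pi_jX_{j-1}/\kappa$, with deterministic weights $\pi_j=8\eta_tF\norm{w_j}_2/\kappa\ge0$. By Lemma~\ref{lem:tele}(ii), $\sum_j\pi_j\le1$.

\inlinetitle{The exponential moment bounds itself}
Let $\Phi=\max_{0\le n\le t}\E e^{X_n/\kappa}$. It is at least $1$, and it is finite by \eqref{eq:F}. Convexity of the exponential gives
\[
\E e^{4V_n/\kappa^2}\le e^{1/4}\Bigl(\sum_j\pi_j\Phi+1-\sum_j\pi_j\Bigr)\le e^{1/4}\Phi .
\]
By Cauchy--Schwarz and \eqref{eq:exp},
\[
\bigl(\E e^{X_n/\kappa}\bigr)^2\le\E e^{2X_n/\kappa-4V_n/\kappa^2}\cdot\E e^{4V_n/\kappa^2}\le2e^{2B/\kappa+1/4}\,\Phi .
\]
The resulting bound also holds for $n=0$, because $X_0\le B$. Taking the maximum over $n$ and dividing by $\Phi$, we obtain $\Phi\le2e^{2B/\kappa+1/4}$. By Markov's inequality, with probability at least $1-\delta$,
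\[
X_t\le2B+\kappa\Bigl(\frac14+\log\frac2\delta\Bigr)\le2B+\frac32\,\kappa\log\frac2\delta .\qedhere
\]
\end{proof}

\subsection{Convergence in $\Hil$}

This subsection is not needed for Theorem~\ref{thm:L2}. It uses the reversed martingale of \cite{TY}, centred at the mean iterate $m_j=\E f_j$.

\begin{proof}[Proof of Theorem~\ref{thm:H}]
Put $s=\beta-\frac12\in(0,1]$. If $\psi_k$ are $L^2$-orthonormal eigenfunctions of $L$ with eigenvalues $\mu_k>0$, then the $\sqrt{\mu_k}\,\psi_k$ are orthonormal in $\Hil$, by \eqref{eq:L}. Hence $r=L^sv$ with $v\in\Hil$ and $\norm{v}_\Hil=R$, and \eqref{eq:decomp} holds in $\Hil$.

\inlinetitle{Bias}
Taking expectations in \eqref{eq:decomp} with $n=t$ gives $m_t-r=-(t_0U_0/\tb+T)r$. The operator in parentheses lies between $0$ and $I$. As $t$ is arbitrary and $m_0=0$, we have $\norm{m_j-r}_2\le\norm{r}_2$ for all $j\ge0$.

Splitting the spectrum of $L$ at $\lambda_0$ gives $\norm{r}_\Hil\le\norm{r}_2/\sqrt{\lambda_0}+R\lambda_0^s$. Since $t_0\lambda_0^s\le\tb\lambda_t^s$, Lemma~\ref{lem:tele}(iii) yields
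\begin{equation}\label{eq:biasH}
\norm{m_t-r}_\Hil\le\frac{t_0}{\tb}\norm{r}_\Hil+R\lambda_t^s\le\frac{t_0}{\tb\sqrt{\alpha\lambda_0}}+2R\lambda_t^s .
\end{equation}

\inlinetitle{Noise}
Write $G_j(f)=K_{x'_j}-A_jf$. The operator $A_j$ is self-adjoint on $\Hil$, depends only on the $j$th pair, and satisfies $0\le A_j\le C^2I$. So $I-\gamma_jA_j$ is a contraction. Let $\zeta_j=G_j(m_{j-1})-\E G_j(m_{j-1})$, which also depends only on the $j$th pair. Subtracting from \eqref{eq:rescaled} its expectation gives
\[
\jb\,(f_j-m_j)=(I-\gamma_jA_j)(\jb-1)(f_{j-1}-m_{j-1})+\zeta_j/\lambda_j ,
\]
and hence
\[
f_t-m_t=\sum_{j=1}^t\frac1{\tb\lambda_j}(I-\gamma_tA_t)\cdots(I-\gamma_{j+1}A_{j+1})\,\zeta_j .
\]
If the pairs are revealed in the order $t,t-1,\dots,1$, the summands are martingale differences. Since $\norm{m_{j-1}}_\infty\le F$, \eqref{eq:mean} and \eqref{eq:second} give
\[
\norm{\zeta_j}_\Hil\le2C(1+F),\qquad
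\E\norm{\zeta_j}_\Hil^2\le C^2\Bigl(\norm{m_{j-1}-r}_2^2-\norm{r}_2^2+\frac1\alpha\Bigr)\le\frac{C^2}\alpha .
\]
(The factor $f^2-2fr+r/\alpha$ in \eqref{eq:second} is nonnegative, because $r/\alpha\ge r^2$.)

Put $\sigma=C\eta_t\sqrt{\tb/\alpha}=F\sqrt{\eta_t}$. By \eqref{eq:steps}, each summand has norm at most $2C\eta_t(1+F)\le4\sigma$, and the conditional variances sum to at most $\sigma^2$. Lemma~\ref{lem:pinelis} gives $\E\exp\bigl(\norm{f_t-m_t}_\Hil/(4\sigma)\bigr)\le2e^{1/16}$. So, with probability at least $1-\delta$,
\[
\norm{f_t-m_t}_\Hil\le4\sigma\Bigl(\frac1{16}+\log\frac2\delta\Bigr)\le5\sigma\log\frac2\delta .
\]
Add \eqref{eq:biasH} and substitute \eqref{eq:schedule}.
\end{proof}

\section{Auxiliary results}

The following lemma is the Hilbert-space case of the supermartingale argument in the proof of \cite[Theorem~3.2]{Pinelis}. That theorem is stated with a deterministic bound on the variance, so we prove the form we use.

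\begin{lemma}[Pinelis]\label{lem:pinelis}
Let $d_1,\dots,d_n$ be martingale differences in a separable Hilbert space, with $\norm{d_j}\le1$. Let $S_0$ be deterministic, and put $S_k=S_0+\sum_{j\le k}d_j$ and $W_k=\sum_{j\le k}\E_{j-1}\norm{d_j}^2$, where $\E_j$ refers to the filtration of the martingale. Then
\[
\E\exp\bigl(\norm{S_n}-W_n\bigr)\le2e^{\norm{S_0}} .
\]
\end{lemma}

\begin{proof}
Let $\varphi(u)=\cosh\norm{u}=\sum_{k\ge0}\norm{u}^{2k}/(2k)!$. For $k\ge1$, the second derivative of $\norm{u}^{2k}$ in the direction $d$ is at most $2k(2k-1)\norm{u}^{2k-2}\norm{d}^2$. Hence $\varphi''(u)[d,d]\le\norm{d}^2\varphi(u)$. For $\norm{d}\le1$ and $s\ge0$ we also have $\varphi(u+sd)\le e^s\varphi(u)$. Since $\int_0^1(1-s)e^s\,ds=e-2<1$, Taylor's formula gives
\[
\varphi(u+d)\le\varphi'(u)[d]+\bigl(1+\norm{d}^2\bigr)\varphi(u).
\]
With $u=S_{j-1}$ and $d=d_j$, the linear term has conditional mean zero. As $1+x\le e^x$, the process $\varphi(S_k)e^{-W_k}$ is a supermartingale. Conclude with $\frac12e^x\le\cosh x\le e^x$ for $x\ge0$.
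\end{proof}

\end{document}
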